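# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE CHEBYSHEV-HALLEY FAMILY

Claude

*Autonomous unpublished manuscript*

The Kantorovich-type theorem of Gutiérrez and Hernández on the Chebyshev-Halley iterations with parameter $0\leqslant\alpha\leqslant1$ is given a short proof. The hypotheses are unchanged: the second derivative is Lipschitz, the majorising polynomial has two positive roots, possibly equal, and the domain contains a certain ball about the first iterate. Convergence, uniqueness and the two-sided error bounds all come from one rearrangement of Taylor's formula.

## INTRODUCTION

Consider the equation

$$F(x)=0, \tag{1}$$

where $F$ maps an open convex subset $\Omega_0$ of a Banach space $X$ into a Banach space $Y$ and is twice Fréchet differentiable. With $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$, the Chebyshev-Halley iteration with parameter $\alpha\in[0,1]$ is

$$x_{n+1}=x_n-\Big[I+\tfrac12L_F(x_n)\big[I-\alpha L_F(x_n)\big]^{-1}\Big]F'(x_n)^{-1}F(x_n),\quad n\geqslant0. \tag{2}$$

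Its best known members are

- Chebyshev's method, $\alpha=0$;
- Halley's method, $\alpha=1/2$;
- the super-Halley method, $\alpha=1$.

Gutiérrez and Hernández [**4**, Theorem 3.1] proved a theorem on convergence, uniqueness and error bounds for the whole family, extending the work of Altman [**1**] and Yamamoto [**7**] on Halley's method. Han [**5**] studies cubic iterations under other hypotheses.

The proof in [**4**] rests on three separate calculations. The scalar iteration function is differentiated, a formula is found for $F(x_{n+1})$, and another, with nested integrals, is found for $x^*-x_{n+1}$. The later proof of Ling and Xu [**6**], which covers Halley's method alone but allows more general majorants, needs the same three calculations.

Here all three are replaced by the identity (7) below, which expands $F(z)$ at an arbitrary point $z$. For $z=x_{n+1}$ it gives the residual, and for $z=x^*$ it gives the error. Applied to the majorising polynomial, it keeps the scalar iterates below the root. We also settle an equality case of the error bounds that the argument in [**4**] leaves out (see Example 1). The only facts taken for granted are Taylor's formula, the symmetry of $F''$ and the Neumann series.

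Several ingredients are borrowed. Writing (2) as a Newton step plus a correction is a known device (see [**3**]). The pairs $(x,t)$ in Lemma 2.3 are modelled on the treatment of Newton's method in [**2**]. The form of the estimate (10), and its conversion into two-sided bounds, come from [**7**] and [**4**]. The uniqueness argument follows [**6**, Theorem 4].

## PRELIMINARIES

The standing hypotheses are those of [**4**].

(i) $x_0\in\Omega_0$, and $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded.

(ii) $\|\Gamma_0(F''(x)-F''(y))\|\leqslant k\|x-y\|$ for $x,y\in\Omega_0$, where $k\geqslant0$.

(iii) $\|\Gamma_0F(x_0)\|\leqslant a$ and $\|\Gamma_0F''(x_0)\|\leqslant b$.

(iv) The polynomial

$$p(t)=\frac k6t^3+\frac b2t^2-t+a \tag{3}$$

has two positive roots $r_1\leqslant r_2$, counted with multiplicity.

Thus $a>0$, the constants $b$ and $k$ are not both zero, and $p$ is strictly convex on $[0,\infty)$. Replacing $F$ by $\Gamma_0F$ changes neither (1) nor (2), so we assume that $Y=X$ and $F'(x_0)=I$. We fix $\alpha\in[0,1]$ and put

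$$m=2\ \text{ if }\alpha<1/2,\qquad m=3\ \text{ if }\alpha\geqslant1/2.$$

At a point $x\in\Omega_0$ where $F'(x)$ is invertible, let

$$u=-F'(x)^{-1}F(x),\qquad Q=F''(x),\qquad A=F'(x)+\alpha Q(u,\cdot).$$

Then $F'(x)L_F(x)=-Q(u,\cdot)$ and $A=F'(x)[I-\alpha L_F(x)]$. Hence, when $A$ is invertible, one step of (2) takes $x$ to

$$x^+=x+u+h,\qquad h=-\tfrac12A^{-1}Q(u,u). \tag{4}$$

Given a second point $z\in\Omega_0$, let

$$e=z-x,\qquad w=e-u,\qquad R=F(z)-F(x)-F'(x)e-\tfrac12Q(e,e),$$

and

$$v=(1-\alpha)u+\tfrac12w=(1-\alpha)e+\big(\alpha-\tfrac12\big)w. \tag{5}$$

**LEMMA 2.1.** *If $F'(x)$ is invertible, then*

$$F(z)=F'(x)w+\tfrac12Q(e,e)+R. \tag{6}$$

*If $A$ is also invertible, then*

$$F(z)=A(z-x^+)+Q(v,w)+R. \tag{7}$$

PROOF: Since $F(x)=-F'(x)u$, (6) is the definition of $R$. By (4),

$$A(z-x^+)=A(w-h)=F'(x)w+\alpha Q(u,w)+\tfrac12Q(u,u).$$

Subtract this from (6) and expand $Q(e,e)=Q(u+w,u+w)$. What remains is $(1-\alpha)Q(u,w)+\frac12Q(w,w)+R=Q(v,w)+R$. ∎

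The lemma uses none of (i)–(iv), so it also holds with $(F,x,z)$ replaced by $(p,t,s)$, where $t,s$ are real. We write $t^+$ for the successor of $t$ and mark the other scalar quantities with a bar. For instance,

$$\bar u=-\frac{p(t)}{p'(t)},\qquad \bar Q=p''(t),\qquad \bar A=p'(t)+\alpha\bar Q\bar u,\qquad \bar e=s-t,\qquad \bar R=\frac k6\bar e^3.$$

**LEMMA 2.2.** *If $0\leqslant t<r_1$, then $p'(t)<0$, $\bar A<0$ and*

$$0<r_1-t^+\leqslant\frac{r_1-t}{m}. \tag{8}$$

PROOF: As $p>0$ on $[0,r_1)$ and $p$ is strictly convex, $p'(t)<p'(r_1)\leqslant0$. Take $s=r_1$, and put $\beta=p''(t)/|p'(t)|$ and $\gamma=k/(6|p'(t)|)$. These numbers are nonnegative and not both zero. The identity (6) and the inequality $p'(r_1)\leqslant0$ read

$$\bar w=\tfrac12\beta\bar e^2+\gamma\bar e^3,\qquad \beta\bar e+3\gamma\bar e^2\leqslant1.$$

Therefore $0<\bar w\leqslant\bar e/2$, that is, $\bar e/2\leqslant\bar u<\bar e$. It follows that $\beta\bar u<1$ and $\bar A=p'(t)(1-\alpha\beta\bar u)<0$. Now (7) gives

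$$|\bar A|\,(r_1-t^+)=\bar Q\bar v\bar w+\bar R>0, \tag{9}$$

and (4) gives

$$t^+-t=\bar u+\frac{\beta\bar u^2}{2(1-\alpha\beta\bar u)}\geqslant\bar u\geqslant\frac{\bar e}2.$$

This proves (8) for $m=2$. If $\alpha\geqslant1/2$, the same formula gives $t^+-t\geqslant2\bar u/(2-\beta\bar u)$. This is at least $2\bar e/3$, because

$$3\bar u+\beta\bar u\bar e\geqslant3(\bar e-\bar w)+\tfrac12\beta\bar e^2=3\bar e-\bar e\,(\beta\bar e+3\gamma\bar e^2)\geqslant2\bar e.\qquad ∎$$

Call a pair $(x,t)$ *admissible* if

$$x\in\Omega_0,\qquad \|x-x_0\|\leqslant t<r_1,\qquad \|F(x)\|\leqslant p(t).$$

**LEMMA 2.3.** *Let $(x,t)$ be admissible.*

(a) *The point $x^+$ is defined, and $\|x^+-x\|\leqslant t^+-t$.*

(b) *If $x^+\in\Omega_0$, then $(x^+,t^+)$ is admissible.*

(c) *If $z\in\Omega_0$ is a zero of $F$ and $\|z-x\|=\theta(r_1-t)$ with $\theta\leqslant1$, then*

$$\|z-x^+\|\leqslant\theta^m(r_1-t^+). \tag{10}$$

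PROOF: By (ii), (iii) and Taylor's formula,

$$\|Q\|\leqslant b+kt=\bar Q,\qquad \|F'(x)-I\|\leqslant bt+\tfrac k2t^2=1+p'(t),\qquad \|R\|\leqslant\tfrac k6\|e\|^3.$$

Since $p'(t)<0$, the Neumann series gives $\|F'(x)^{-1}\|\leqslant1/|p'(t)|$, and so $\|u\|\leqslant\bar u$. Then $\|A-I\|\leqslant1+\bar A$, and likewise $\|A^{-1}\|\leqslant1/|\bar A|$. By (4), $\|h\|\leqslant\bar h$, and (a) follows.

For (b), take $z=x^+$ and $s=t^+$, so that $w=h$ and $\bar w=\bar h$. Then $\|e\|\leqslant\bar e$, $\|w\|\leqslant\bar w$ and, by the first form of (5), $\|v\|\leqslant\bar v$. Applying (7) to $F$ and to $p$, we get

$$\|F(x^+)\|\leqslant\bar Q\bar v\bar w+\bar R=p(t^+).$$

Also $\|x^+-x_0\|\leqslant t^+<r_1$, by (a) and (8).

For (c), take $s=r_1$, so that $\|e\|=\theta\bar e$ and $\|R\|\leqslant\theta^3\bar R$. Applying (6) to $F$ and to $p$, we get

$$\|w\|\leqslant\frac{\frac12\theta^2\bar Q\bar e^2+\theta^3\bar R}{|p'(t)|}\leqslant\theta^2\bar w.$$

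The first form of (5) gives $\|v\|\leqslant\bar v$. When $\alpha\geqslant1/2$, the second form has nonnegative coefficients and gives $\|v\|\leqslant\theta\bar v$. In either case, (7) and (9) yield

$$\|z-x^+\|\leqslant\theta^m\,\frac{\bar Q\bar v\bar w+\bar R}{|\bar A|}=\theta^m(r_1-t^+).\qquad ∎$$

## MAIN THEOREM

Let $t_0=0$ and $t_{n+1}=t_n^+$. By (8), this sequence is defined and increases strictly to $r_1$. The pair $(x_0,0)$ is admissible, so $x_1$ is defined too. We write $B(x,r)$ for an open ball and $\overline{B(x,r)}$ for its closure.

**THEOREM 3.1.** (Gutiérrez and Hernández [**4**]) *Let $\alpha\in[0,1]$. Suppose that (i)–(iv) hold and that*

$$\overline{B(x_1,r_1-t_1)}\subseteq\Omega_0. \tag{11}$$

(a) *The iterates (2) are all defined, belong to $B(x_1,r_1-t_1)$ for $n\geqslant1$, and converge to a solution $x^*$ of (1).*

(b) *The point $x^*$ is the only solution in $B(x_0,r_2)\cap\Omega_0$ if $r_1<r_2$, and the only one in $\overline{B(x_0,r_1)}\cap\Omega_0$ if $r_1=r_2$.*

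(c) *Let $m=2$ for $\alpha<1/2$ and $m=3$ for $\alpha\geqslant1/2$. Put*

$$\kappa_n=\frac{r_1-t_{n+1}}{(r_1-t_n)^m},\qquad \delta_n=\|x_{n+1}-x_n\|,$$

*and suppose that $\delta_n>0$. Then $\kappa_ns^m+s-\delta_n$ has a unique positive root $\tau_n$, the polynomial $\kappa_ns^m-s+\delta_n$ has a smallest positive root $\sigma_n$, and*

$$\tau_n\leqslant\|x^*-x_n\|\leqslant\sigma_n\leqslant r_1-t_n.$$

PROOF: (a) Suppose that $(x_j,t_j)$ is admissible for $0\leqslant j\leqslant n$. By Lemma 2.3(a), $x_{n+1}$ is defined and $\|x_{j+1}-x_j\|\leqslant t_{j+1}-t_j$ for these $j$. Hence

$$\|x_{n+1}-x_1\|\leqslant t_{n+1}-t_1<r_1-t_1.$$

By (11), $x_{n+1}\in\Omega_0$, and by Lemma 2.3(b), $(x_{n+1},t_{n+1})$ is admissible. This completes an induction on $n$.

Since $t_n\to r_1$, the sequence $\{x_n\}$ is Cauchy. Its limit $x^*$ satisfies $\|x^*-x_n\|\leqslant r_1-t_n$ for every $n$, and so lies in $\Omega_0$ by (11). Finally, $\|F(x^*)\|\leqslant\lim p(t_n)=0$.

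(b) The set in question contains $x^*$, because $\|x^*-x_0\|\leqslant r_1$. Let $z$ be any solution in it, and put $\rho=\|z-x_0\|$. Taylor's formula at $x_0$ gives

$$\rho\leqslant a+\tfrac b2\rho^2+\tfrac k6\rho^3,$$

that is, $p(\rho)\geqslant0$. As $p<0$ on $(r_1,r_2)$, we must have $\rho\leqslant r_1$. By (10) and induction, $\|z-x_n\|\leqslant r_1-t_n$ for all $n$, so $z=x^*$.

(c) Put $\varepsilon_n=\|x^*-x_n\|$ and $g_\pm(s)=s\pm\kappa_ns^m$. By (10),

$$|\varepsilon_n-\delta_n|\leqslant\|x^*-x_{n+1}\|\leqslant\kappa_n\varepsilon_n^m,$$

and therefore

$$g_-(\varepsilon_n)\leqslant\delta_n\leqslant g_+(\varepsilon_n). \tag{12}$$

On $[0,\infty)$ the function $g_+$ increases strictly from $0$ to $\infty$, so $\tau_n$ exists and $\tau_n\leqslant\varepsilon_n$.

By (8), $m\kappa_n(r_1-t_n)^{m-1}\leqslant1$. Hence $g_-$ increases strictly on $[0,r_1-t_n]$, from $0$ to $t_{n+1}-t_n\geqslant\delta_n$. So $\sigma_n$ exists and lies in this interval. Since $\varepsilon_n$ lies there too, (12) gives $\varepsilon_n\leqslant\sigma_n$. ∎

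NOTE. Part (c) combines (c$_1$) and (c$_2$) of [**4**, Theorem 3.1]. In each of those statements the two polynomials are printed in the reverse order. The one with a unique positive root is $\kappa_ns^m+s-\delta_n$, and it gives the lower bound.

The explicit bounds of [**4**, Corollary 3.2] also follow.

**COROLLARY 3.2.** *Under the hypotheses of Theorem 3.1, if $\delta_n>0$ then*

$$(\sqrt8-2)\,\delta_n\leqslant\|x^*-x_n\|\leqslant2\delta_n\qquad(0\leqslant\alpha<1/2),$$

$$0.89\,\delta_n\leqslant\|x^*-x_n\|\leqslant1.5\,\delta_n\qquad(1/2\leqslant\alpha\leqslant1).$$

PROOF: Let $q=\kappa_n(r_1-t_n)^{m-1}\leqslant1/m$. By (12), $(1-q)\varepsilon_n\leqslant\delta_n$, which gives the upper bounds. Next, $\delta_n\leqslant(1-q)(r_1-t_n)$, so $\kappa_n\delta_n^{m-1}\leqslant q(1-q)^{m-1}$. This is at most $1/4$ for $m=2$ and at most $4/27$ for $m=3$. By (12), the ratio $\xi=\varepsilon_n/\delta_n$ satisfies $\xi+\xi^2/4\geqslant1$ or $\xi+4\xi^3/27\geqslant1$ respectively, which gives the lower bounds. ∎

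## EXAMPLES

EXAMPLE 1. The upper bound in (8) is forced by the theorem. Take $F=p$ on $\Omega_0=\mathbb R$ and $x_0=0$. Then $x_n=t_n$, and the error $r_1-t_n$ is itself a root of $\kappa_ns^m-s+\delta_n$. The proof in [**4**] takes this polynomial to be strictly negative at $r_1-t_n$, so it does not cover this case.

Part (c) here says that $r_1-t_n$ is the *smallest* positive root. By convexity, that holds exactly when the derivative there is nonpositive, which is the upper bound in (8). The bound can be attained: for $p(t)=(1-t)^2/2$ and $\alpha=1/2$ we have $r_1=1$ and $t_1=2/3$.

EXAMPLE 2. The exponent in (10) cannot be raised to $3$ for the whole family. Let $\alpha=0$, $x_0=0$, $p(t)=(1-t)^2/2$ and

$$F(x)=\tfrac12x^2-x+\theta-\tfrac12\theta^2,\qquad x\in\mathbb R,$$

where $0<\theta<1$. The hypotheses hold, with $r_1=1$, $t_1=5/8$ and $x^*=\theta$. However,

$$x^*-x_1=\tfrac18\theta^3(4-\theta)>\tfrac38\theta^3=\theta^3(r_1-t_1).$$
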